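\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pa}{p_{\mathrm{ar}}}
\newcommand{\pmo}{p_{\mathrm{mo}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Exact Rate of Convergence of\\ Regenerative Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regenerative Rejection Sampling (RRS) draws proposals until the sum of their importance weights exceeds a threshold $t$, and returns the last one. Bozzi proved that, when the weight $W$ has a spread-out law, moment conditions on $W$ give polynomial or exponential convergence in total variation. We remove the spread-out assumption and determine the exact polynomial order and the exact exponential rate, for every target that is absolutely continuous with respect to the proposal.

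The polynomial order is the smaller of a moment index and an arithmetic index. The latter is given by an explicit integral test involving $\E|1-e^{i\theta W}|$ and $|1-\E e^{i\theta W}|$. Below the arithmetic index, an error $o(t^{-p})$ is equivalent to $\E[W;W>t]=o(t^{-p})$. Above it, such an error is impossible, even for bounded weights. The index is infinite for spread-out laws, so that the earlier theorem is recovered together with a converse. On a state space with $m\ge2$ points, the order is exactly $m/2$ for almost every target.
\end{abstract}

\section{Introduction}

A basic task of Monte Carlo simulation is to turn draws from a proposal law $g$ into a draw from a target law $f$, knowing only a multiple $w$ of the likelihood ratio $\mathrm{d}f/\mathrm{d}g$. Rejection Sampling does this exactly, but needs a known bound on $w$. The Independence Sampler needs no such input, but it is geometrically ergodic only if $w$ is bounded \cite{MT}.

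\emph{Regenerative Rejection Sampling} (RRS) adds up the weights $W_n=w(X_n)$ of independent proposals, and returns the proposal at which the sum first exceeds $t$. Write $\Delta(t)$ for the total variation distance between its output and $f$. The method is analysed in the thesis of Bozzi \cite{Bozzi}, to which we also refer for its origin. The main convergence result there \cite[Theorem 5.4]{Bozzi} assumes that the law of the weight $W$ is spread-out, meaning that one of its convolution powers has an absolutely continuous component. It states that $\E W^{p+1}<\infty$ implies $\Delta(t)=o(t^{-p})$, and that an exponential moment implies $\Delta(t)=O(e^{-\varepsilon t})$ for some $\varepsilon>0$. The value of $\varepsilon$ is not identified and no converse is given. Moreover, the assumption fails whenever the state space is countable.

In this paper we find the exact rate without any assumption on the law of $W$. We prove that
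\[
\sup\{p\ge0:\Delta(t)=O(t^{-p})\}=\min\{\pmo,\pa\}.
\]
Here $\pmo$ is the supremum of the $p$ with $\E W^{p+1}<\infty$. The index $\pa$ is infinite if $W$ is lattice, and is otherwise the supremum of the $p$ for which
\[
\sup_{\Theta\ge1}\frac1\Theta\int_1^\Theta
\frac{\E|1-e^{i\theta W}|}{|1-\E e^{i\theta W}|^{1+p}}\dd\theta<\infty .
\]
The polynomial conclusion of \cite{Bozzi} holds for every $p<\pa$ and fails for every $p>\pa$. We also give the exact exponential rate, and a necessary and sufficient condition for it to be positive.

The closest earlier results concern the remainder in the renewal theorem. Stone \cite{StoneA,StoneB} obtained polynomial and exponential remainders when $|1-\E e^{i\theta W}|$ stays away from zero at infinity, and explicit exponential bounds for spread-out laws are given in \cite{BCF}. Carlsson \cite{Carlsson} and Li and Sahlsten \cite{LS} obtained polynomial upper bounds when this quantity is bounded below by a power of $\theta$. Boyer \cite{Boyer} related the same condition to rapid convergence against smooth test functions. To our knowledge, the exact order in total variation has not been determined for general laws. It cannot be read off from the best pointwise power bound, as Example \ref{ex:geom} shows. The polynomial theorem is our main contribution, while the exponential one uses the classical method of Stone. For other samplers with independent proposals, bounds in terms of the tail of $W$ can be found in \cite{BP,DJKW,SPJ}. Bertholom, Douc and Roueff \cite{BDR} give sufficient moment conditions for the Importance Markov Chain, a relative of RRS whose weights are randomly rounded to integers.

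\subsection{General Outline}
\begin{itemize}
\item Section \ref{sec:back} expresses the output law through the renewal function and introduces the arithmetic index.
\item Section \ref{sec:fourier} contains the Fourier proofs of the upper and lower bounds.
\item Section \ref{sec:rate} states and proves the two theorems on the rate of convergence.
\item Section \ref{sec:app} computes the index for discrete targets and compares RRS with the Independence Sampler.
\item Section \ref{sec:concl} concludes.
\end{itemize}

\section{The Output Law and Its Transforms: Background}\label{sec:back}

\subsection{Basic Definitions and Results}

Let $f\ll g$ be probability laws on a measurable space, and let $w=\mu\,\mathrm{d}f/\mathrm{d}g$ with $0<\mu<\infty$. Let $X,X_1,X_2,\dots$ be independent with law $g$, and put $W=w(X)$ and $W_n=w(X_n)$, so that $\E W=\mu$. Proposals of weight zero have no effect on the output. We discard them, and assume $W>0$.

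\begin{definition}[Regenerative Rejection Sampling]
Let $T_0=0$, $T_n=W_1+\dots+W_n$ and $N(t)=\inf\{n:T_n>t\}$. The output of RRS is $Y(t)=X_{N(t)}$, and its error is
\[
\Delta(t)=\sup_A|\PP(Y(t)\in A)-f(A)|.
\]
\end{definition}

Replacing $(w,t)$ by $(w/\mu,t/\mu)$ does not change the output. Hence we take $\mu=1$ in Sections \ref{sec:back} and \ref{sec:fourier}, and in all proofs.

\begin{notation}
The renewal function is $U(x)=\sum_{n\ge0}\PP(T_n\le x)$, $x\in\mathbb R$. A \emph{test function} is a measurable complex function $h$ with $|h|\le2$ and $\E[h(X)W]=0$. Its \emph{bias} is $b(x)=\E h(Y(x))$ for $x\ge0$, with $b(x)=0$ for $x<0$. Thus
\[
\Delta(t)\le\sup_h|b(t)|\le4\Delta(t).
\]
For a function $u$ on $\mathbb R$ and for $\re s\ge0$, we set
\begin{gather*}
\nabla_yu=u-u(\cdot-y),\qquad Lu=\E[h(X)\nabla_Wu],\\
\Psi(s)=\E[1-e^{-sW}],\qquad \Psi_h(s)=\E[h(X)(1-e^{-sW})].
\end{gather*}
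Fourier transforms are $\hat u(\theta)=\int e^{-i\theta x}u(x)\dd x$, so that $L$ acts as multiplication by $\Psi_h(i\theta)$. Lebesgue measure is denoted by $|\cdot|$. Constants in $\lesssim$ may depend on the law of $W$, and on fixed exponents and kernels. They never depend on $h$ or on the variables $t,a,\lambda,\Theta$.
\end{notation}

\begin{lemma}\label{lem:law}
The law of $Y(t)$ has density $U(t)-U(t-w(\cdot))$ with respect to $g$. Consequently $b=LU$,
\begin{equation}\label{eq:laplace}
\tilde b(s):=\int_0^\infty e^{-sx}b(x)\dd x=\frac{\Psi_h(s)}{s\Psi(s)},\qquad \re s>0,
\end{equation}
and
\begin{equation}\label{eq:taillower}
\Delta(t)\ge\E(W-U(t))_+ .
\end{equation}
\end{lemma}

\begin{proof}
Sum $\PP(X_{n+1}\in A,\ t-W_{n+1}<T_n\le t)$ over $n\ge0$ to obtain the density. The Laplace transform of $U$ is $1/(s\Psi(s))$, which gives \eqref{eq:laplace}. Finally, the density is at most $U(t)$, whereas $f$ has density $w$. This gives \eqref{eq:taillower}, as in the lower bounds of \cite{BP}.
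\end{proof}

We measure the tail of the weight by
\[
m_q(t)=\E\big[W\min\{1,W/t\}^q\big],\qquad q>0 .
\]
This function is nonincreasing, dominates $\E[W;W>t]$, and satisfies $m_q(ct)\ge c^{-q}m_q(t)$ for $c\ge1$. In particular, $t^{-q}\lesssim m_q(t)$ for $t\geq1$.

\subsection{Resonances and the Arithmetic Index}

For real $\theta$, put
\[
\psi(\theta)=\Psi(i\theta),\qquad \rho(\theta)=\E|1-e^{-i\theta W}| .
\]
Both functions are $1$-Lipschitz, $\rho$ is even and subadditive, and $|\Psi_h(i\theta)|\le2\rho(\theta)$. Since $\E|1-e^{-i\theta W}|^2=2\re\psi(\theta)$, we have
\begin{equation}\label{eq:rho}
|\psi(\theta)|\le\rho(\theta)\le\min\{2,\ |\theta|,\ (2|\psi(\theta)|)^{1/2}\}.
\end{equation}
The identity $\psi(\theta+\theta')=\psi(\theta)+\psi(\theta')-\E[(1-e^{-i\theta W})(1-e^{-i\theta'W})]$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:subadd}
|\psi(\theta+\theta')|^{1/2}\le|\psi(\theta)|^{1/2}+|\psi(\theta')|^{1/2}.
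\end{equation}
We call $W$ \emph{lattice} if it is concentrated on $\{d,2d,\dots\}$ for some $d>0$. The largest such $d$ is the \emph{span}, and the zeros of $\psi$ are then the multiples of $2\pi/d$. If $W$ is nonlattice, $\psi$ vanishes only at $0$. As $\psi'(0)=i$, in that case $|\psi(\theta)|\gtrsim|\theta|$ on every bounded interval.

\begin{definition}[Moment index and arithmetic index]
Let $\pmo=\sup\{p\ge0:\E W^{p+1}<\infty\}$. If $W$ is lattice, let $\pa=\infty$. Otherwise, let
\[
\pa=\sup\{p>0:I(p)<\infty\},\qquad
I(p)=\sup_{\Theta\ge1}\frac1\Theta\int_1^\Theta\frac{\rho(\theta)}{|\psi(\theta)|^{1+p}}\dd\theta .
\]
\end{definition}

Neither index changes when $W$ is rescaled, and $I(p)<\infty$ for all $p<\pa$ because $|\psi|\le2$. We will see in Proposition \ref{prop:gamma} that $\pa\ge1/2$.

\begin{remark}\label{rmk:spread}
Following Stone, we call $W$ \emph{strongly nonlattice} if $\inf_{\theta\ge1}|\psi(\theta)|>0$. In that case $\pa=\infty$. By the Riemann--Lebesgue lemma, every spread-out law is strongly nonlattice.
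\end{remark}

The proofs use the level sets
\[
B(a,\Theta)=\{\theta\in[-\Theta,\Theta]:|\psi(\theta)|\le a\},\qquad a,\Theta>0 .
\]
By \eqref{eq:subadd} they behave well under addition, a property exploited by Hal\'asz \cite{Halasz} for concentration functions. For such a set $B$, write
\[
\bar\rho(B)=\max_B\rho,\qquad \chi_B(x)=\frac1{|B|}\int_Be^{i\theta x}\dd\theta .
\]
The set $B$ is a compact symmetric neighbourhood of $0$, so $\chi_B$ is real and $|\chi_B|\le1$. By Plancherel's theorem,
\begin{equation}\label{eq:chi}
\|\chi_B\|_2^2=2\pi/|B|,\qquad \|\chi_B'\|_2\le\Theta\|\chi_B\|_2 .
\end{equation}

\begin{lemma}\label{lem:level}
Let $W$ be nonlattice with $I(p)<\infty$, and let $0<a\le1\le\Theta$.
\begin{itemize}
\item[(i)] If $\theta\ge1$ and $|\psi(\theta)|\le a$, then $\theta\gtrsim a^{1-p}$.
\item[(ii)] The set $B=B(a,\Theta)$ satisfies $\bar\rho(B)|B|\lesssim\Theta a^{1+p}+a^2$.
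\end{itemize}
\end{lemma}

\begin{proof}
(i) On $[\theta,\theta+a]$ we have $|\psi|\le2a$ and $\rho\ge|\psi|$. Hence $a(2a)^{-p}\le2\theta I(p)$.

(ii) Let $\theta_0$ maximize $\rho$ on $B$. Integrate $\rho(\theta_0)\le\rho(\theta_0+\theta)+\rho(\theta)$ over $\theta\in B$. By \eqref{eq:subadd}, this gives $\bar\rho(B)|B|\le2\int_{B(4a,2\Theta)}\rho$. The points with $|\theta|\ge1$ contribute at most $4\Theta(4a)^{1+p}I(p)$ to the integral. The remaining points satisfy $\rho(\theta)\le|\theta|\lesssim a$, and contribute $O(a^2)$.
\end{proof}

By \eqref{eq:rho} and the integrability of $W$,
\begin{equation}\label{eq:ui}
\sup_{\theta:\,|\psi(\theta)|\le a}\E\big[W|1-e^{-i\theta W}|\big]\longrightarrow0\qquad\text{as }a\to0 .
\end{equation}
We can therefore fix $a_0\in(0,1/2)$ such that $|\psi(\theta)|\le3a_0$ implies $|\psi'(\theta)-i|\le1/2$.

\begin{definition}[Resonance]
A \emph{resonance} is a point $\theta\in\mathbb R$ at which $\psi(\theta)$ is real and lies in $[0,a_0]$.
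\end{definition}

\begin{lemma}\label{lem:res}
Distinct resonances are more than $2a_0$ apart. If $|\psi(\theta)|\le a_0/3$, there is a resonance $\theta'$ with $|\theta-\theta'|\le2|\psi(\theta)|$ and $\psi(\theta')\le3|\psi(\theta)|$.
\end{lemma}

\begin{proof}
If $|\psi(\theta)|\le a_0$, then $|\psi|\le3a_0$ on $[\theta-2a_0,\theta+2a_0]$, so $\im\psi$ has derivative at least $1/2$ there. Hence $\im\psi$ has exactly one zero in this interval, at distance at most $2|\psi(\theta)|$ from $\theta$. Both claims follow, since $\psi$ is $1$-Lipschitz.
\end{proof}

\section{Polynomial Convergence: The Fourier Proof}\label{sec:fourier}

\subsection{Bounded Frequencies}

On a bounded range of frequencies, only the tail of $W$ matters. The proof is the local inversion argument of Wiener's lemma.

\begin{lemma}\label{lem:low}
Let $q>0$, and let $\kappa$ be a Schwartz function such that $\hat\kappa$ has compact support in $\{0\}\cup\{\psi\ne0\}$. Then $|b*\kappa(t)|\lesssim m_q(t)$ for $t\ge1$.
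\end{lemma}

\begin{proof}
Let $F_0$ be the law with density $\PP(W>x)$ on $[0,\infty)$. Then $\hat F_0(\theta)=\psi(\theta)/(i\theta)$ has no zero on the support of $\hat\kappa$, and $U*F_0(x)=x_+$. Hence the bounded function $z=b*F_0=L(x_+)$ satisfies
\[
|z(x)|=\big|\E[h(X)(W-x)_+]\big|\le2m_q(x),\qquad x>0 .
\]
Also, $F_0((x,\infty))=\E(W-x)_+\le m_q(x)$.

Take a Schwartz function $\phi$ with $\hat\phi=1$ on $[-1,1]$. For $\theta_0$ in the support of $\hat\kappa$, put
\[
\phi_\delta(x)=\delta\phi(\delta x)e^{i\theta_0x},\qquad v=\phi_\delta-\phi_\delta*F_0/\hat F_0(\theta_0).
\]
As $\delta\to0$,
\[
\|v\|_1\le|\hat F_0(\theta_0)|^{-1}\int\|\nabla_{\delta y}\phi\|_1F_0(\mathrm dy)\longrightarrow0 .
\]
Fix $\delta$ with $\|v\|_1\le2^{-q-1}$. By a finite smooth partition of unity, we may assume that $\hat\kappa$ is supported in $[\theta_0-\delta,\theta_0+\delta]$. Then $\kappa*\phi_\delta=\kappa$, so the bounded function $\beta=b*\kappa$ satisfies
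\[
\beta=\beta*v+z*\kappa/\hat F_0(\theta_0).
\]
For $x\ge1$, both $\int_x^\infty|v|$ and $|z*\kappa(x)|$ are $\lesssim m_q(x/2)+x^{-q}\lesssim m_q(x)$. Thus $\beta^*(x)=\sup_{y\ge x}|\beta(y)|$ obeys
\[
\beta^*(2x)\le2^{-q-1}\beta^*(x)+Cm_q(x).
\]
Since $m_q(2x)\ge2^{-q}m_q(x)$, the ratio $\beta^*(2^n)/m_q(2^n)$ stays bounded, and the claim follows.
\end{proof}

\subsection{A Smoothing Inequality}

The bias may be discontinuous, and its Fourier transform need not be integrable. A direct estimate would lose a term for each of infinitely many dyadic ranges of frequencies. The next lemma lets us treat arbitrarily many such ranges at once.

Let $Q_\tau$ be the law of $T_\Gamma$, where $\Gamma$ is an independent geometric variable on $\{0,1,\dots\}$ with mean $\tau$. Then $\hat Q_\tau=1/(1+\tau\psi)$. Since $\re\psi\ge0$,
\begin{equation}\label{eq:Q}
|\hat Q_\tau|\le\min\{1,(\tau|\psi|)^{-1}\},\qquad|1-\hat Q_\tau|\le\tau|\psi| .
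\end{equation}
We recall Bernstein's inequality: a bounded function $u$ with spectrum in $[-\Theta,\Theta]$ satisfies $\|u'\|_\infty\le\Theta\|u\|_\infty$.

\begin{lemma}\label{lem:smooth}
Fix an integer $k\ge1$, and let $\lambda$ be large enough in terms of $k$. For $a,\Theta>0$, put $B=B(a,\Theta)$, $B'=B(\lambda^2a,\lambda\Theta)$ and $\tau=1/(\lambda a)$. Every bounded $u$ with spectrum in $[-\Theta,\Theta]$ satisfies
\[
\big\|L(Q_\tau^{*k^2}*u)\big\|_\infty\lesssim
\frac{\bar\rho(B')|B'|+\lambda^{1-k}\Theta}{|B|}\,\|u\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $K$ be the Fej\'er density with $\hat K(\theta)=(1-|\theta|/(\lambda\Theta))_+$, and let $\nu=Q_\tau^{*k}*K$. The function $v=L(Q_\tau^{*k^2}*u)$ is bounded and has spectrum in $[-\Theta,\Theta]$. For large $\lambda$, Bernstein's inequality gives
\[
\|v-K*v\|_\infty\le\|v\|_\infty\int\min\{2,\Theta|y|\}K(y)\dd y\le\frac{\|v\|_\infty}{2k}.
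\]
Hence $\|v\|_\infty\le2\|K^{*k}*v\|_\infty\le2\|L(\nu^{*k})\|_1\|u\|_\infty$. It remains to bound $\|L(\nu^{*k})\|_1$.

Write $\chi=\chi_B$, and split the probability density $\nu$ as $\chi\nu+\nu_1$, where $\nu_1=(1-\chi)\nu\ge0$. By \eqref{eq:Q},
\[
\|\nu_1\|_1=\frac1{|B|}\int_B(1-\hat\nu)\le\frac{k+1}\lambda\le1 .
\]
From the identity $\nu^{*k}=\nu_1^{*k}+(\chi\nu)*\sum_{j=0}^{k-1}\nu^{*j}*\nu_1^{*(k-1-j)}$, we obtain
\begin{equation}\label{eq:power}
\|L(\nu^{*k})\|_1\lesssim\lambda^{-k}+\|L(\chi\nu)\|_1 .
\end{equation}
Next, $L(\chi\nu)=\chi L\nu+\nu L\chi-\E[h(X)\nabla_W\chi\,\nabla_W\nu]$. By the Cauchy--Schwarz inequality,
\[
\|L(\chi\nu)\|_1\le\|\chi\|_2\|L\nu\|_2+\|L\chi\|_2\|\nu\|_2
+2\big(\E\|\nabla_W\chi\|_2^2\big)^{1/2}\big(\E\|\nabla_W\nu\|_2^2\big)^{1/2}.
\]
We estimate these norms with Plancherel's theorem, using $|\Psi_h(i\theta)|\le2\rho(\theta)$ and $\E|1-e^{-i\theta W}|^2\le2\rho(\theta)$. The transform $\hat\chi$ is supported in $B\subset B'$. The transform $\hat\nu$ is supported in $[-\lambda\Theta,\lambda\Theta]$, and $|\hat\nu|\le\lambda^{-k}$ outside $B'$. With $r=\bar\rho(B')\le2$ and $\delta=\lambda^{1-2k}\Theta$, this gives
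\begin{gather*}
\|L\chi\|_2\le2r\|\chi\|_2,\qquad \E\|\nabla_W\chi\|_2^2\le2r\|\chi\|_2^2,\\
\|\nu\|_2^2\lesssim|B'|+\delta,\qquad
\E\|\nabla_W\nu\|_2^2\lesssim r|B'|+\delta,\qquad
\|L\nu\|_2^2\lesssim r^2|B'|+\delta .
\end{gather*}
Together with \eqref{eq:chi}, these bounds yield
\[
\|L(\chi\nu)\|_1\lesssim r\Big(\frac{|B'|}{|B|}\Big)^{1/2}+\lambda^{-k}\Big(\frac{\lambda\Theta}{|B|}\Big)^{1/2}.
\]
Both ratios are at least $1$, so the square roots may be dropped. We conclude by \eqref{eq:power}.
\end{proof}

\subsection{The Upper Bound}

\begin{proposition}\label{prop:upper}
If $0<q<\pa$, then $\Delta(t)\lesssim m_q(t)$ for $t\ge1$.
\end{proposition}

\begin{proof}
It suffices to bound $|b(t)|$ for large $t$.

Suppose first that $W$ is lattice with span $d$, so that $b$ is constant on each interval $[nd,(n+1)d)$. Multiply $\sin(\pi x/d)/(\pi x/d)$ by a Schwartz function that equals $1$ at $0$ and has compact spectrum in $(-\pi/d,\pi/d)$. The product $\phi$ has compact spectrum in $(-2\pi/d,2\pi/d)$, and $\phi(nd)=\mathbb I(n=0)$. Define $\kappa$ by $\hat\kappa(\theta)=\theta\hat\phi(\theta)/(2\sin(\theta d/2))$. Then $\kappa*\mathbb I_{[-d/2,d/2]}=\phi$, and hence $b(nd)=b*\kappa(nd+d/2)$. Lemma \ref{lem:low} gives the claim.

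Now let $W$ be nonlattice. Choose $p\in(q,\pa)$, then $\eta\in(0,1/4)$ with $(6+4p)\eta<p-q$, and then an integer $k$ with $(k-1)\eta>q+1$. Put
\[
\lambda=t^\eta,\qquad a=\lambda^2/t,\qquad\tau=1/(\lambda a),\qquad M=\lceil4t\rceil,
\]
and define
\[
U_M(x)=\sum_{n<M}\PP(T_n\le x),\qquad G=Q_{t/\lambda}^{*k}*U_M,\qquad V=L(Q_\tau^{*k^2}*G).
\]
Fix a Schwartz function $\kappa$ such that $\hat\kappa$ equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Write $\kappa_\Theta(x)=\Theta\kappa(\Theta x)$.

\emph{Step 1: replacing $b$ by $V$.} We have $V(x)=\E[LU_M(x-T_\Gamma)]$, where $\Gamma$ is a sum of $k^2+k$ independent geometric variables, each with mean at most $t/\lambda$. For $x\ge0$, the computation of Lemma \ref{lem:law} gives $LU_M(x)=\E[h(Y(x));T_M>x]$. In particular, $|V|\le2$. Regeneration at $T_\Gamma$ gives $|b(x)-\E b(x-T_\Gamma)|\le2\PP(T_\Gamma>x)$. Therefore
\[
|V(x)-b(x)|\le2\PP(T_M\le2t)+2\PP(T_\Gamma>t/2),\qquad t/2\le x\le2t .
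\]
The first probability is exponentially small in $t$, by Chernoff's bound. For the second, let $y=t/(4k)$ and $s=(\log\lambda)/(2y)$. By convexity, $\E e^{s\min\{W,y\}}-1\le\sqrt\lambda/y$. Since $(t/\lambda)\sqrt\lambda/y\le1/2$ for large $t$, the generating function of the geometric law gives
\[
\E\exp\Big(s\sum_{n\le\Gamma}\min\{W_n,y\}\Big)\le2^{k^2+k}.
\]
As $e^{-st/2}=\lambda^{-k}$, it follows that
\[
\PP(T_\Gamma>t/2)\le\E[\Gamma]\,\PP(W>y)+2^{k^2+k}\lambda^{-k}\lesssim m_q(t).
\]
So $V-b$ is bounded by $4$ everywhere and is $O(m_q(t))$ on $[t/2,2t]$. Hence $|(V-b)*\kappa_2(t)|\lesssim m_q(t)$, and Lemma \ref{lem:low} yields
\begin{equation}\label{eq:reduce}
|b(t)|\lesssim m_q(t)+\sup_x|V(x)-V*\kappa_2(x)| .
\end{equation}

\emph{Step 2: the oscillation of $G$.} The function $G$ is the distribution function of a measure $\mathrm dG$ of mass $M$. By \eqref{eq:Q}, the transform of this measure has modulus at most $M\lambda^{-k}$ where $|\psi|>a$. Put
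\[
D(\Theta)=|B(a,\Theta)|/\Theta+\lambda^{-k}.
\]
Esseen's concentration inequality \cite{Esseen} states that a finite measure $m$ gives mass at most $C\Theta^{-1}\int_{-\Theta}^\Theta|\hat m|$ to each interval of length $1/\Theta$, with $C$ absolute. For $\mathrm dG$ this mass is thus $\lesssim tD(\Theta)$. Since $\int\kappa=1$ and $\int(1+|y|)|\kappa(y)|\dd y<\infty$,
\begin{equation}\label{eq:osc}
\|G-G*\kappa_{\Theta'}\|_\infty\lesssim tD(\Theta)\qquad\text{for all }\Theta'\ge\Theta .
\end{equation}

By Lemma \ref{lem:level}(i) and the nonlattice assumption, there is $c>0$ such that, for large $t$, $|\psi|>a$ on $[1,\Theta_0]$, where $\Theta_0=\max\{2,ca^{1-p}\}$. The transform of $\kappa_{\Theta_0}-\kappa_2$ is supported in $1\le|\theta|\le\Theta_0$, so Fourier inversion gives
\begin{equation}\label{eq:middle}
\|G*(\kappa_{\Theta_0}-\kappa_2)\|_\infty\lesssim\int_1^{\Theta_0}\frac{t\lambda^{-k}}\theta\dd\theta\lesssim t\lambda^{-k}\log t .
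\end{equation}

\emph{Step 3: grouping the frequencies.} Fix any finite $\Theta_*>\Theta_0$. Given $\Theta_j<\Theta_*$, let $\Theta_{j+1}$ be the first point of $(\Theta_j,\Theta_*]$ at which $D$ equals $D(\Theta_j)/2$. If there is none, let $\Theta_{j+1}=\Theta_*$. The function $D$ is continuous with values in $[\lambda^{-k},3]$. Hence $D(\Theta_j)\le2D(\Theta_{j+1})$, and $\Theta_*$ is reached in $O(\log t)$ steps, uniformly in $\Theta_*$.

Let $u_j=G*(\kappa_{\Theta_{j+1}}-\kappa_{\Theta_j})$ and $\Theta=\Theta_{j+1}$, and let $B,B'$ be as in Lemma \ref{lem:smooth}. Then $u_j$ has spectrum in $[-\Theta,\Theta]$, and $\|u_j\|_\infty\lesssim tD(\Theta)$ by \eqref{eq:osc}. We claim that
\[
\|L(Q_\tau^{*k^2}*u_j)\|_\infty\lesssim t\Big(\frac{\bar\rho(B')|B'|}\Theta+\lambda^{1-k}\Big).
\]
If $|B|/\Theta\ge\lambda^{-k}$, then $\|u_j\|_\infty\lesssim t|B|/\Theta$ and the claim is Lemma \ref{lem:smooth}. Otherwise $\|u_j\|_\infty\lesssim t\lambda^{-k}$, and the claim holds because $L$ has norm at most $4$. By Lemma \ref{lem:level}(ii), and because $\Theta\ge ca^{1-p}$,
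\[
t\,\frac{\bar\rho(B')|B'|}\Theta\lesssim t\Big(\lambda(\lambda^2a)^{1+p}+\frac{\lambda^4a^2}\Theta\Big)
\lesssim t\lambda^{4+2p}a^{1+p}=\lambda^{6+4p}t^{-p}.
\]
Summing over $j$ and using \eqref{eq:middle}, we get, uniformly in $\Theta_*$,
\[
\|V*\kappa_{\Theta_*}-V*\kappa_2\|_\infty\lesssim(\lambda^{6+4p}t^{-p}+t\lambda^{1-k})\log t\lesssim t^{-q}.
\]
The function $V$ is right-continuous and of bounded variation. As $\Theta_*\to\infty$, $V*\kappa_{\Theta_*}$ tends to $V$ at each continuity point. Therefore $|V-V*\kappa_2|\lesssim t^{-q}$ at these points, and everywhere by right-continuity. Inserting this in \eqref{eq:reduce} completes the proof.
\end{proof}

\subsection{The Lower Bound}

For the converse, we test the bias against a function whose spectrum lies in a sum of level sets. This detects the combined effect of many resonances.

\begin{lemma}\label{lem:test}
Let $W$ be nonlattice and $\Delta(t)=O(t^{-p})$ for some $p>0$. There is $a_1\in(0,a_0]$ with the following property. If $\theta_*$ is a resonance with $a=\psi(\theta_*)\in(0,a_1]$, and $B=B(4a,\Theta)$ with $\Theta\ge|\theta_*|$, then
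\[
\bar\rho(B)|B|\lesssim\Theta a^{1+p}.
\]
\end{lemma}

\begin{proof}
Write $r=\bar\rho(B)$, so that $r\ge\rho(\theta_*)\ge a$. For a point $\theta_0\in B$ to be chosen, let $\vartheta=\theta_0+\vartheta_1+\vartheta_2$, with $\vartheta_1,\vartheta_2$ independent and uniform on $B$. Denote averages over $\vartheta$ by $\langle\cdot\rangle$. We have $|\psi(\vartheta)|\le36a$ by \eqref{eq:subadd}, $\rho(\vartheta)\le3r$, and
\[
\Phi(x):=\langle e^{-i\vartheta x}\rangle=e^{-i\theta_0x}\chi_B(x)^2 .
\]

\emph{Step 1: the test function.} Let $c=\langle\psi(\vartheta)\rangle=\E[1-\Phi(W)]$, and put
\[
Z=1-\Phi(W)-cW,\qquad\xi=|1-e^{-i\theta_0W}| .
\]
For $|\zeta|=1$ and $y\in[0,1]$, we have $|1-\zeta|\le|1-y\zeta|+1-y\le2|1-y\zeta|$. Hence $|Z|\ge\xi/2-36aW$.

If $r\ge144a$, let $\theta_0$ maximize $\rho$ on $B$. Then $\E|Z|\ge r/4$. If $r<144a$, let $\theta_0=\theta_*$. Then $\E\xi^2=2a$ and $\E\xi\le144a$. The event $S=\{\xi>1/144\}$ therefore satisfies $\E[\xi^2;S]\ge a$, so $\E[\xi;S]\ge a/2$, while $\PP(S)\le144^2a$. For small $a$,
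\[
\E|Z|\ge a/4-36a\,\E[W;S]\ge a/5 .
\]
In both cases $\E|Z|\ge r/720$. Choose $h_0$ with $|h_0|=1$ and $h_0(X)Z=|Z|$. Then $h=h_0-\E[h_0(X)W]$ is a test function, and
\begin{equation}\label{eq:signal}
\langle\Psi_h(i\vartheta)\rangle=\E[h(X)(1-\Phi(W))]=\E|Z|\ge r/720 .
\end{equation}

\emph{Step 2: recovering $\Psi_h$ from the bias.} Fix an integer $k\ge p$, and let $\sigma=Aa$ for a large constant $A$. Below, $o(\cdot)$ refers to $a\to0$ with $A$ fixed, uniformly in $\Theta$, $\vartheta$ and $h$. The constants in $O(\cdot)$ do not depend on $A$. Define
\[
u(x)=b(x)e^{-\sigma x}(1-e^{-\sigma x})^k .
\]
Then $\|u\|_\infty\le\sup_{x>0}4\Delta(x)\min\{1,\sigma x\}^k=O(\sigma^p)$.

For $1\le j\le k+1$, let $s_j=i\vartheta+j\sigma$. By \eqref{eq:ui} and dominated convergence,
\[
\E\big|e^{-i\vartheta W}(1-e^{-j\sigma W})-j\sigma W\big|=o(\sigma).
\]
Since $\E[h(X)W]=0$ and $\E W=1$, it follows that, for $a$ small in terms of $A$,
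\[
\Psi_h(s_j)=\Psi_h(i\vartheta)+o(\sigma),\qquad
\Psi(s_j)=\psi(\vartheta)+j\sigma+o(\sigma)=j\sigma\big(1+O(1/A)\big).
\]
Also, $\sigma|\tilde b(s_j)|\le4\sigma\int_0^\infty e^{-\sigma x}\Delta(x)\dd x=o(1)$. Thus \eqref{eq:laplace} gives
\[
\sigma\,i\vartheta\,\tilde b(s_j)=\sigma\frac{\Psi_h(s_j)}{\Psi(s_j)}-j\sigma^2\tilde b(s_j)
=\frac{\Psi_h(i\vartheta)}j+O(r/A)+o(\sigma).
\]
Now $\hat u(\vartheta)=\sum_{j=1}^{k+1}(-1)^{j-1}\binom k{j-1}\tilde b(s_j)$, and $\sum_{j=1}^{k+1}(-1)^{j-1}\binom k{j-1}/j=1/(k+1)$. As $\sigma\le Ar$, we obtain
\[
(k+1)\sigma\,i\vartheta\,\hat u(\vartheta)=\Psi_h(i\vartheta)+O(r/A)+o(r).
\]
Choose first $A$ large and then $a_1$ small. Averaging and using \eqref{eq:signal}, we get
\[
r\lesssim\sigma\,|\langle i\vartheta\,\hat u(\vartheta)\rangle|
=\sigma\Big|\int u(x)\Phi'(x)\dd x\Big|\lesssim a^{1+p}\|\Phi'\|_1 .
\]
Finally, \eqref{eq:chi} gives $\|\Phi'\|_1\le\Theta\|\chi_B\|_2^2+2\|\chi_B\|_2\|\chi_B'\|_2\le6\pi\Theta/|B|$.
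\end{proof}

\begin{proposition}\label{prop:lower}
If $p>0$ and $\Delta(t)=O(t^{-p})$, then $p\le\pa$.
\end{proposition}

\begin{proof}
We may assume that $W$ is nonlattice. Let $\Theta\ge1$ and $0<\alpha\le a_1$. Consider the set $\mathcal R$ of resonances in $[-\Theta,\Theta]$ with $\alpha/2<\psi\le\alpha$. If it is not empty, pick $\theta_*\in\mathcal R$ and put $a=\psi(\theta_*)$. By Lemma \ref{lem:res}, the intervals of radius $a$ around the points of $\mathcal R$ are disjoint. They lie in $B=B(4a,2\Theta)$, so Lemma \ref{lem:test} gives
\[
\sum_{\theta'\in\mathcal R}\rho(\theta')\le\frac{\bar\rho(B)|B|}{2a}\lesssim\Theta\alpha^p .
\]
Let $0<p_1<p_2<p$, and sum over $\alpha=2^{-j}a_1$, $j\ge0$. There are $O(\Theta)$ resonances in $[-\Theta,\Theta]$ altogether, so
\begin{equation}\label{eq:ressum}
\sum_{\substack{\theta'\text{ resonance}\\0<\theta'\le\Theta}}\big(1+\rho(\theta')\psi(\theta')^{-p_2}\big)\lesssim\Theta .
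\end{equation}

We now estimate $\int_1^\Theta\rho|\psi|^{-1-p_1}$. The points with $|\psi|>a_0/3$ contribute $O(\Theta)$. By Lemma \ref{lem:res}, every other point is of the form $\theta=\theta'+y$, where $\theta'\in(0,2\Theta]$ is a resonance, $|y|<1$, and
\[
|\psi(\theta)|\ge(\psi(\theta')+|y|)/5,\qquad\rho(\theta)\le\rho(\theta')+|y| .
\]
The points attached to $\theta'$ contribute at most a constant times
\[
\int_{-1}^1\frac{\rho(\theta')+|y|}{(\psi(\theta')+|y|)^{1+p_1}}\dd y
\lesssim\rho(\theta')\psi(\theta')^{-p_1}+1+\psi(\theta')^{1-p_2}
\lesssim1+\rho(\theta')\psi(\theta')^{-p_2}.
\]
By \eqref{eq:ressum}, $I(p_1)<\infty$. This holds for every $p_1<p$.
\end{proof}

\section{Rate of Convergence of Regenerative Rejection Sampling}\label{sec:rate}

\subsection{Polynomial Convergence}

We can now state the main result.

\begin{theorem}[Exact polynomial order]\label{thm:poly}
Let $f\ll g$ be arbitrary, and let $p>0$.
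\begin{itemize}
\item[(i)] If $p<\pa$, then
\[
\Delta(t)=o(t^{-p})\iff\E[W;W>t]=o(t^{-p}),
\]
and likewise with $O$ in place of $o$. In particular, $\E W^{p+1}<\infty$ implies $\Delta(t)=o(t^{-p})$. Moreover,
\[
\int_1^\infty t^{p-1}\Delta(t)\dd t<\infty\iff\E W^{p+1}<\infty .
\]
\item[(ii)] If $p>\pa$, then $\limsup_{t\to\infty}t^p\Delta(t)=\infty$.
\end{itemize}
In all cases,
\[
\sup\{p\ge0:\Delta(t)=O(t^{-p})\}=\min\{\pmo,\pa\}.
\]
\end{theorem}

\begin{proof}
By the elementary renewal theorem, $U(t)\le2t$ for large $t$. Then \eqref{eq:taillower} gives
\begin{equation}\label{eq:necessary}
\Delta(t)\ge\tfrac12\E[W;W>4t].
\end{equation}
This proves the implications from left to right in (i). For the others, choose $q\in(p,\pa)$ and apply Proposition \ref{prop:upper}, together with
\[
m_q(t)=qt^{-q}\int_0^ts^{q-1}\E[W;W>s]\dd s,\qquad
\int_0^\infty t^{p-1}m_q(t)\dd t=\frac{q\,\E W^{p+1}}{p(q-p)} .
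\]
Part (ii) is Proposition \ref{prop:lower}. The last formula follows from (i), (ii) and \eqref{eq:necessary}.
\end{proof}

\subsection{Exponential Convergence}

The exponential rate is governed by the roots of the characteristic equation $\E e^{zW}=1$. Define
\[
\varepsilon_*=\sup\big\{\sigma\ge0:\ \E e^{\sigma W}<\infty,\text{ and }\E e^{zW}\ne1\text{ whenever }0<\re z<\sigma\big\}.
\]

\begin{theorem}[Exact exponential rate]\label{thm:exp}
For arbitrary $f\ll g$,
\[
\sup\{\sigma\ge0:\Delta(t)=O(e^{-\sigma t})\}=\varepsilon_* .
\]
Moreover, $\varepsilon_*>0$ if and only if $W$ has an exponential moment and is either lattice or strongly nonlattice.
\end{theorem}

\begin{proof}
Suppose that $\Delta(t)=O(e^{-\sigma t})$ with $\sigma>0$. By \eqref{eq:taillower} and $U(t)\sim t$, we have $\E e^{\sigma'W}<\infty$ for all $\sigma'<\sigma$. The identity $s\Psi(s)\tilde b(s)=\Psi_h(s)$ thus extends analytically to $\re s>-\sigma$. At a zero $s$ of $\Psi$ in this half-plane, $\E[h(X)(1-e^{-sW})]$ vanishes for all test functions and for constants, hence for all bounded $h$. So $e^{-sW}=1$ almost surely, and $\re s=0$. This proves $\sigma\le\varepsilon_*$.

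Conversely, let $0<\sigma<\sigma_1<\varepsilon_*$. By Lemma \ref{lem:law}, it suffices to show that
\begin{equation}\label{eq:incr}
|U(t)-U(t-W)-W|\lesssim e^{-\sigma(t-W)}\qquad\text{almost surely.}
\end{equation}
If $W$ has span $d$, let $u_n$ be the renewal mass at $nd$. The generating function $\sum_nu_n\zeta^n=1/(1-\E\zeta^{W/d})$ has only one pole in $|\zeta|<e^{d\varepsilon_*}$, a simple one at $1$. Hence $u_n=d+O(e^{-\sigma nd})$, and this also holds trivially for $n<0$. Summing over the $W/d$ lattice points of $(t-W,t]$ gives \eqref{eq:incr}.

If $W$ is nonlattice, the only zero of $\Psi$ in $\re s>-\varepsilon_*$ is a simple one at $0$. We claim that
\begin{equation}\label{eq:strip}
\inf\{|\Psi(s)|:-\sigma_1\le\re s\le1,\ |\im s|\ge1\}>0 .
\end{equation}
Otherwise $\Psi(s_n)\to0$ along a sequence in this strip with $|\im s_n|\to\infty$. By Montel's theorem, a subsequence of $\Psi(\cdot+i\im s_n)$ converges locally uniformly on $\re s>-\varepsilon_*$, and the limit has a zero. By Hurwitz's theorem the limit vanishes identically. This contradicts $|\Psi|\ge1-\E e^{-W}$ on the line $\re s=1$.

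We now smooth and shift the contour, as in \cite{StoneB}. For $0<\delta\le1$, the function $U_\delta(x)=\delta^{-1}\int_0^\delta U(x-y)\dd y$ has Laplace transform $(1-e^{-\delta s})/(\delta s^2\Psi(s))$. On the set in \eqref{eq:strip}, this transform is $O(\min\{|s|^{-1},\delta^{-1}|s|^{-2}\})$. Moving the line of inversion from $\re s=1$ to $\re s=-\sigma_1$, we find
\[
U_\delta(x)=x+\tfrac12\E W^2-\tfrac\delta2+O\big(e^{-\sigma_1x}\log(2/\delta)\big).
\]
Since $U_\delta(x)\le U(x)\le U_\delta(x+\delta)$, the choice $\delta=e^{-\sigma_1x}$ gives $U(x)=x+\frac12\E W^2+O(e^{-\sigma x})$ for $x\ge0$. The same estimate is trivial for $x<0$, and \eqref{eq:incr} follows.

It remains to decide when $\varepsilon_*>0$. If this holds and $W$ is nonlattice, then $W$ is strongly nonlattice by \eqref{eq:strip}. Conversely, an exponential moment makes $\Psi$ analytic and Lipschitz on a half-plane $\re s>-\eta$, with isolated zeros. So in each bounded range of $\im s$ there is no zero with $\re s$ negative and sufficiently close to $0$. This extends to all $\im s$ by periodicity in the lattice case, and by the Lipschitz bound in the strongly nonlattice case.
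\end{proof}

\begin{remark}
By Remark \ref{rmk:spread}, the two theorems contain both parts of \cite[Theorem 5.4]{Bozzi}. For spread-out laws, they replace its polynomial moment condition by a weaker one that is also necessary. They also show that the exponential moment is necessary, and identify the best exponential rate.
\end{remark}

\section{Some Applications}\label{sec:app}

\subsection{Computing the Arithmetic Index}

For nonlattice $W$, the best pointwise power bound on $\psi$ is described by
\[
\gamma=\sup\Big\{r\ge0:\inf_{\theta\ge1}\theta\,|\psi(\theta)|^r>0\Big\}.
\]
This exponent locates the arithmetic index in an interval of length $1/2$.

\begin{proposition}\label{prop:gamma}
If $W$ is nonlattice, then $\gamma+\frac12\le\pa\le\gamma+1$. The lower value is attained if $W$ takes finitely many values. The upper value is attained if $\rho\lesssim|\psi|$.
\end{proposition}

\begin{proof}
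Lemma \ref{lem:level}(i), with $a=|\psi(\theta)|$, gives $\pa\le\gamma+1$.

Let $r=0$ or $0<r<\gamma$. For small $a$, there is $\ell\ge1$ with $\ell\gtrsim a^{-r}$ such that $|\psi|>4a$ on $[1,\ell]$. Then $|B(4a,\ell)|\lesssim a$. By \eqref{eq:subadd}, the part of $\{|\psi|\le a\}$ in any interval of length $\ell$ lies in a translate of $B(4a,\ell)$. Hence
\[
|\{\theta\in[1,\Theta]:|\psi(\theta)|\le a\}|\lesssim\Theta a^{1+r},
\]
the set being empty if $\Theta\le\ell$. Summing over dyadic $a$ and using \eqref{eq:rho}, we get $I(p)<\infty$ for $p<r+1/2$. If $\rho\lesssim|\psi|$, we get the same for $p<r+1$.

Finally, if $W$ takes finitely many values, then $\rho\gtrsim(\re\psi)^{1/2}$. Suppose that $I(p)<\infty$ with $p>1/2$, and let $\theta'\ge1$ be a resonance with $a=\psi(\theta')$. On $[\theta',\theta'+a/2]$ we have $\re\psi\ge a/2$ and $|\psi|\le2a$. Integrating over this interval gives $\theta'\gtrsim a^{1/2-p}$. By Lemma \ref{lem:res}, it follows that $\gamma\ge p-1/2$.
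\end{proof}

In particular $\pa>0$, so Proposition \ref{prop:upper} shows that RRS converges for every $f\ll g$. The convergence is faster than every power if and only if all moments of $W$ are finite, and $W$ is lattice or has $\gamma=\infty$.

We next treat finite state spaces. Let $\|x\|_{\mathbb Z}$ denote the distance from $x$ to the nearest integer.

\begin{corollary}[Finitely many weights]\label{cor:finite}
Suppose that $W$ takes exactly $m\ge2$ values $w_1,\dots,w_m$, whose ratios are not all rational. Put $\delta_n=\max_j\|nw_j/w_1\|_{\mathbb Z}$, and let $\omega$ be the supremum of the $v$ such that $\delta_n\le n^{-v}$ for infinitely many $n\ge1$. Then
\[
\sup\{p:\Delta(t)=O(t^{-p})\}=\frac12+\frac1{2\omega}.
\]
This order is at most $m/2$, with equality for Lebesgue-almost every $(w_1,\dots,w_m)$.
\end{corollary}

\begin{proof}
We show that $\gamma=1/(2\omega)$. Note that $\re\psi(\theta)$ is comparable to $\max_j\|\theta w_j/(2\pi)\|_{\mathbb Z}^2$. If $n$ is the integer nearest to $\theta w_1/(2\pi)$, this quantity is $\gtrsim\delta_n^2$. Hence $|\psi(\theta)|\gtrsim\theta^{-2v}$ on $[1,\infty)$ for each $v>\omega$, and $\gamma\ge1/(2\omega)$.

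Conversely, at $\theta=2\pi n/w_1$ we have $|\psi(\theta)|\lesssim\delta_n$. When $\delta_n$ is small, Lemma \ref{lem:res} gives a resonance $\theta'$ within $O(\delta_n)$ of $\theta$, and there $\psi(\theta')=\re\psi(\theta')\lesssim\delta_n^2$. So $\gamma\le1/(2\omega)$.

The formula now follows from Proposition \ref{prop:gamma} and Theorem \ref{thm:poly}. Dirichlet's theorem gives $\omega\ge1/(m-1)$, and the Borel--Cantelli lemma gives equality almost everywhere.
\end{proof}

For instance, the order is $1$ for the two weights $1$ and $\sqrt2$. It is $1/2$ for two weights whose ratio is a Liouville number.

\begin{example}[Geometric target and proposal]\label{ex:geom}
Let $\beta>0$, and take $g(j)\propto2^{-\beta j}$ and $f(j)\propto2^{-(\beta+1)j}$ on $\{0,1,\dots\}$, with $w(j)=2^{-j}$. Write $\theta=2\pi(n+y)$, with $n\ge0$ an integer and $|y|\le1/2$. If $n$ is an odd multiple of $2^j$, then $\cos(\theta w(j+1))\le0$, and therefore
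\[
|\psi(\theta)|\ge g(j+1)\gtrsim2^{-\beta j}\gtrsim\PP(X>j)\ge\rho(2\pi n)/2 .
\]
Thus $|\psi(\theta)|\gtrsim\theta^{-\beta}$ on $[1,\infty)$, and this order is attained at $\theta=2\pi2^j$. Hence $\gamma=1/\beta$. Moreover,
\[
\rho(2\pi y)\lesssim|\psi(2\pi y)|\le|\psi(\theta)|+\rho(2\pi n),
\]
so $\rho(\theta)\le\rho(2\pi n)+\rho(2\pi y)\lesssim|\psi(\theta)|$. The exact order of convergence is therefore $1+1/\beta$.

For $\beta=1$, we have $\gamma=1$ and order $2$. A typical weight with three values also has $\gamma=1$, but its order is $3/2$. So the order is not a function of $\gamma$, even for bounded weights.
\end{example}

\subsection{Comparison with the Independence Sampler}

The Independence Sampler is geometrically ergodic exactly when the weight is bounded \cite{MT}. The comparison in \cite{Bozzi} lists RRS as geometric for bounded weights too. Theorem \ref{thm:exp} shows that this needs a condition on the law of $W$. Table \ref{tab} gives the complete comparison.

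\begin{table}[ht]
\centering
\caption{When is the convergence geometric?}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
\textit{Weight} & \textit{RRS} & \textit{Independence Sampler}\\
\midrule
Bounded; lattice or strongly nonlattice & Yes & Yes\\
Bounded; any other law & No & Yes\\
Unbounded, with an exponential moment;\\
\quad lattice or strongly nonlattice & Yes & No\\
Any other unbounded weight & No & No\\
\bottomrule
\end{tabular}
\end{table}

When both methods are geometric, \cite{Bozzi} leaves open which is faster. The formula for $\varepsilon_*$ shows that either can be.

\begin{example}
Let $W\in\{1,2\}$ with $\PP(W=2)=r\in(0,1)$. The equation $\E e^{zW}=1$ means $e^z\in\{1,-1/r\}$, so $\varepsilon_*=\log(1/r)$. RRS uses $U(t)\sim t/\mu$ proposals on average, so its rate per proposal is $(1+r)\log(1/r)$. The rate of the Independence Sampler is $\log(2/(1-r))$ \cite{Liu}. RRS is faster for $r=1/4$ and slower for $r=1/2$.
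\end{example}

\section{Conclusions}\label{sec:concl}

Two things limit the convergence of RRS: the tail of the weight, and the frequencies at which its law is close to a lattice. Theorem \ref{thm:poly} determines the polynomial order that results from the two, and Theorem \ref{thm:exp} determines the exponential rate. The second limit is absent for spread-out weights. It decides the order for typical targets on finite state spaces.

Some questions remain. Our constants depend on the law of $W$ and are not explicit. We do not decide whether $\Delta(t)=O(t^{-p})$ at the critical value $p=\pa$. Lastly, when the convergence is faster than every power but not exponential, we do not determine its precise speed.

\end{document}
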